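# The Rank Loss of Checkable Null Space Properties for Low-n-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** For matrices, one easily evaluated inequality on the null vectors is necessary and sufficient for recovery by nuclear norm minimization. For tensors of order $N\ge3$ and the sum of nuclear norms, Zhang and Huang gave sufficient conditions and asked for necessary and sufficient ones. We study how close one can come with a condition that is checkable in polynomial time on each null vector, for fixed $N$. Unless P = NP, no such condition is both necessary and sufficient. If the Small-Set Expansion Hypothesis also holds, the ranks at which it is necessary and sufficient must differ by a factor of at least $(N+2)/2$. Unconditionally, we construct such a condition that is necessary for recovery at rank $K$ and sufficient at every rank $k<2K/(N+3)$, provided that $K$ does not exceed any dimension of the tensor. Under the two hypotheses, the best factor therefore lies between $(N+2)/2$ and $(N+3)/2$.

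**Key words:** *low-n-rank tensor recovery; null space property; sum of nuclear norms; small-set expansion*

**Mathematics Subject Classification:** *15A69, 68Q17, 90C25*

## 1 Introduction

Compressed sensing recovers a structured object from incomplete linear measurements by minimizing a convex surrogate of its complexity. For a low-rank matrix $W$, the standard model is

$$\min_X\ \|X\|_*\quad\text{s.t. }\mathcal A(X)=\mathcal A(W).\tag{NNM}$$

It recovers all matrices of rank at most $k$ if and only if $\|Y\|_*>2\|Y\|_k$ for every nonzero $Y\in Null(\mathcal A)$, where $\|Y\|_k$ is the sum of the $k$ largest singular values [9, 12]. This is the null space property (NSP). Its inequality is evaluated by one singular value decomposition (SVD). Yi and Xu [18] found the exact condition for a single fixed matrix.

For a tensor $\mathcal W$ of order $N$ whose unfoldings $\mathcal W_{<i>}$ have low rank, the corresponding model [3, 5] is

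$$\min_{\mathcal X}\ f(\mathcal X):=\sum_{i=1}^N\|\mathcal X_{<i>}\|_*\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W).\tag{LTP}$$

Mu et al. [7] studied the number of Gaussian measurements that it needs. For a general map, Shi et al. [13] and Zhang and Huang [19] proved that (LTP) recovers all tensors whose unfoldings have rank at most $k$ if

$$\sum_{i=1}^N\big(\|\mathcal Y_{<i>}\|_*-2\|\mathcal Y_{<i>}\|_k\big)>0\quad\text{for all }\mathcal Y\in Null(\mathscr A)\setminus\{0\}.\tag{1.1}$$

Zhang and Huang also treated the stronger requirement that every summand be positive, which is equivalent to their $k$-n-goodness. They left the search for necessary and sufficient conditions open.

The definition of recovery is itself such a condition, so the question is whether a usable one exists. We ask that the condition be checkable in polynomial time on each given null vector, as (1.1) is. Its *loss* is the ratio between the rank at which it becomes necessary and the rank at which it is sufficient (Definition 2.1). For every fixed $N\ge3$ we prove the following.

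- There is such a condition with loss at most $(N+3)/2$, for ranks not exceeding the smallest dimension (Theorems 3.4 and 3.6).
- Under the Small-Set Expansion Hypothesis and P ≠ NP, none has loss less than $(N+2)/2$ (Theorem 4.2).
- Under P ≠ NP alone, none is necessary and sufficient at the same rank (Theorem 5.1).

Thus, under these hypotheses, the best loss for third order tensors is between $5/2$ and $3$. We are not aware of an earlier checkable condition for (LTP) that is known to have loss independent of the dimensions.

It is known to be hard to verify the NSP for sparse vectors [14] and, under the same expansion hypothesis, to approximate restricted isometry parameters [8]. There the difficulty lies in searching over many vectors. Our lower bounds hold when the null space is a line, a case in which the vector and matrix problems are easy.

Section 2 contains the notation and a formula for the recovery margin. Section 3 presents the new condition and its computation. Sections 4 and 5 prove the two lower bounds. Section 6 compares the new condition with those of [19], and Section 7 concludes.

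## 2 Preliminaries

Fix $N\ge3$, and let $\mathbf T=\mathbb R^{n_1\times\cdots\times n_N}$ and $n=\max_i n_i$. As in [19], a tensor is *$k$-n-rank* if all its unfoldings have rank at most $k$.

We say that $\mathscr A$ *recovers rank $k$* if every $k$-n-rank tensor $\mathcal W$ is the unique solution of (LTP). Such a map is injective on $k$-n-rank tensors. Hence this property is the equivalence between n-rank minimization and (LTP) that is studied in [19].

**Definition 2.1.** A *null space test* is a rule that accepts or rejects pairs $(\mathcal Y,k)$ with $\mathcal Y\neq0$, such that $\mathscr A$ recovers rank $k$ whenever all its nonzero null vectors are accepted at order $k$.

(i) The test is *lossless* if these vectors are accepted at order $k$ whenever $\mathscr A$ recovers rank $k$.

(ii) It has *loss at most $c$* if they are accepted at order $k$ whenever $\mathscr A$ recovers some rank $K$ with $ck<K\le\min_i n_i$.

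(iii) It is *checkable* if it runs in time polynomial in the length of a rational input $(\mathcal Y,k)$.

Checkability concerns one null vector at a time. We make no claim about verifying a condition over a null space of large dimension.

We write $\|M\|$ for the operator norm. The quantity $t_k(M):=\|M\|_*-\|M\|_k$ is the nuclear norm distance from $M$ to the matrices of rank at most $k$. All projections are orthogonal, and $P^\perp=I-P$. If $U$ has orthonormal columns, then $U^\perp=I-UU^T$. For two such matrices $U,V$ with equally many columns, put

$$\Delta(M;U,V)=\|U^\perp MV^\perp\|_*-\operatorname{tr}(U^TMV).$$

By Watson's formula [16], this is the directional derivative of the nuclear norm along $M$ at $-U\Sigma V^T$, for any positive diagonal $\Sigma$. When $\operatorname{rank}W\le k$, one has $\|W+M\|_*\ge\|W\|_*+\|M\|_*-2\|M\|_k$ [9]. Consequently,

$$\Delta(M;U,V)\ge\|M\|_*-2\|M\|_k\quad\text{if $U,V$ have at most $k$ columns.}\tag{2.1}$$

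Define the *recovery margin*

$$\mu_k(\mathcal Y)=\inf\{f(\mathcal W+\mathcal Y)-f(\mathcal W):\ \mathcal W\text{ is $k$-n-rank}\}.$$

It satisfies $\mu_k(t\mathcal Y)=|t|\mu_k(\mathcal Y)$ and $|\mu_k(\mathcal Y)-\mu_k(\mathcal Y')|\le f(\mathcal Y-\mathcal Y')$. If $\mu_k>0$ on $Null(\mathscr A)\setminus\{0\}$, then $\mathscr A$ recovers rank $k$. If $\mathscr A$ recovers rank $k$, then $\mu_k\ge0$ there.

Since $f$ is a norm and the $k$-n-rank tensors form a symmetric cone,

$$\mu_k(\mathcal Y)=\inf_{\mathcal W}\sum_{i=1}^N\Delta(\mathcal Y_{<i>};U_i,V_i),\tag{2.2}$$

where $\mathcal W$ is $k$-n-rank and $\mathcal W_{<i>}=U_i\Sigma_iV_i^T$ are compact SVDs. The columns of $V_i$ lie in $\bigotimes_{j\ne i}\operatorname{range}U_j$. Therefore, for any matrix $O$,

$$\mathcal X_{<i>}=OV_i^T\quad\Longrightarrow\quad\mathcal X_{<j>}=U_jU_j^T\mathcal X_{<j>}\ \text{ for all }j\ne i.\tag{2.3}$$

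Let $\mathbf P=(P_1,\dots,P_N)$ be projections of a common rank $K\le\min_i n_i$. We abbreviate $\mathcal Y\times_iP_i$ to $P_i\mathcal Y$, and set $\mathbf P\mathcal Y=P_1\cdots P_N\mathcal Y$ and $\Pi_i=\bigotimes_{j\ne i}P_j$. Thus $(\mathbf P\mathcal Y)_{<i>}=P_i\mathcal Y_{<i>}\Pi_i$. Define

$$\psi(\mathcal Y,\mathbf P)=\sum_{i=1}^N\big(\|P_i^\perp\mathcal Y_{<i>}\|_*-\|(\mathbf P\mathcal Y)_{<i>}\|_*\big).$$

**Lemma 2.2.** *For all such $\mathbf P$, we have $\mu_K(\mathcal Y)\le\psi(\mathcal Y,\mathbf P)$.*

*Proof.* Choose an orthonormal basis $(u^{(i)}_l)_{l\le K}$ of each $\operatorname{range}P_i$, and let

$$\mathcal W_t=\mathbf P\mathcal Y+t\sum_{l\le K}u_l^{(1)}\otimes\cdots\otimes u_l^{(N)}.$$

On $\operatorname{range}P_i$, the Gram determinant of the $i$th unfolding is a monic polynomial in $t$. So, except for finitely many $t$, the factors of $\mathcal W_t$ satisfy $U_iU_i^T=P_i$ for all $i$. Then $\|U_i^\perp\mathcal Y_{<i>}V_i^\perp\|_*\le\|P_i^\perp\mathcal Y_{<i>}\|_*$, and (2.3) gives

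$$\operatorname{tr}(U_i^T\mathcal Y_{<i>}V_i)=\operatorname{tr}(U_i^T(\mathbf P\mathcal Y)_{<i>}V_i)\ge\|(\mathcal W_t)_{<i>}\|_*-|t|K.$$

Use (2.2) and let $t\to0$. □

## 3 Core Null Space Property

### 3.1 Balanced projections

By Lemma 2.2, the inequality $\psi\ge0$ is necessary for recovery, whatever the projections are. We now choose projections for which it is also sufficient at a smaller rank.

**Definition 3.1.** Projections $\mathbf P$ of rank $K$ are *balanced* for $\mathcal Y$ if each $P_i$ projects onto $K$ leading left singular vectors of

$$F_i=\mathcal Y_{<i>}(I+\Pi_i).$$

The map $\mathscr A$ has the *core NSP of order $K$* if every nonzero null vector $\mathcal Y$ satisfies $\psi(\mathcal Y,\mathbf P)\ge0$ for some balanced $\mathbf P$ of rank $K$.

Balanced projections exist. Indeed, consider

$$L(\mathbf P)=\sum_{i=1}^N\|P_i^\perp\mathcal Y\|_F^2+3\|\mathcal Y-\mathbf P\mathcal Y\|_F^2.\tag{3.1}$$

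Since $(I+\Pi_i)^2=I+3\Pi_i$, as a function of $P_i$ alone $L$ is a constant minus $\|P_iF_i\|_F^2$. Hence every minimizer of $L$ is balanced.

The higher order SVD [1] uses the matrix $\mathcal Y_{<i>}$, and higher order orthogonal iteration [2] uses $\mathcal Y_{<i>}\Pi_i$. Definition 3.1 uses their sum.

We need two lemmas. The first splits the residual in the manner of the dual norm of $f$; compare [15].

**Lemma 3.2.** *For any $\mathbf P$, one can write $\mathcal Y-\mathbf P\mathcal Y=\sum_j\mathcal Z_j$ with $P_j\mathcal Z_j=0$ and $\|(\mathcal Z_j)_{<j>}\|\le\frac12\|P_j^\perp F_j\|$.*

*Proof.* For $S\subseteq\{1,\dots,N\}$, let $\mathcal Y_S=\prod_{j\in S}P_j^\perp\prod_{j\notin S}P_j\,\mathcal Y$. Put $\mathcal Z_j=\sum_{S\ni j}\mathcal Y_S/|S|$. These tensors have the required sum, and $(\mathcal Z_j)_{<j>}=P_j^\perp\mathcal Y_{<j>}\Omega_j$. Here $\Omega_j$ is symmetric, equals the identity on $\operatorname{range}\Pi_j$, and has norm at most $1/2$ on its complement. Thus $\Omega_j=(I+\Pi_j)\Omega_j'$ with $\|\Omega_j'\|\le1/2$. □

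The second lemma is a matrix inequality.

**Lemma 3.3.** *Let $\Pi$ be a projection and $F=M(I+\Pi)$. Let $P$ project onto $K$ leading left singular vectors of $F$, and set $\gamma=\sigma_K(F)$. Let $U,V$ have $r\le k$ orthonormal columns, and set $p=\|PU\|_F^2$. Then there is a matrix $O=PO$ with $r$ columns and $\|O\|\le1$ such that*

$$\Delta(M;U,V)\ge\|P^\perp M\|_*-\|PM\Pi\|_*+\Big(K-2k-\frac p2\Big)\gamma-\langle OV^T,M\Pi^\perp\rangle .$$

*Proof.* Let $D$ be diagonal in the left singular basis of $F$, with entry $\gamma/\sigma_l(F)$ if $\sigma_l(F)>\gamma$ and entry $1$ otherwise. Then $0\preceq D\preceq I$, $DP^\perp=P^\perp$ and $\|DF\|\le\gamma$. Put

$$T=I-\tfrac12\Pi=(I+\Pi)^{-1},\qquad C=PM\Pi,\qquad O=(I-D^2)U,$$

$$M'=DM=DFT,\qquad C'=DC=\tfrac12PDF\Pi .$$

We have $O=PO$, $\|O\|\le1$, $\|M'\|\le\gamma$ and $\|C'\|\le\gamma/2$.

*Step 1: Replace $M$ by $M'$.* Write $DU=U'R$, where $U'$ has $r$ orthonormal columns and $\|R\|\le1$. Since $U'^\perp DU=0$, we have $U'^\perp M'V^\perp=U'^\perp D\,U^\perp MV^\perp$. Apply (2.1) to $M'$, rotating the columns of $U'$ to maximize the trace. This gives

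$$\|U^\perp MV^\perp\|_*\ge\|U'^\perp M'V^\perp\|_*\ge\|M'\|_*-2k\gamma+\|U'^TM'V\|_* .$$

Also $\operatorname{tr}(U^TD^2MV)=\operatorname{tr}(R^TU'^TM'V)\le\|U'^TM'V\|_*$. Therefore

$$\Delta(M;U,V)\ge\|M'\|_*-2k\gamma-\langle OV^T,C\rangle-\langle OV^T,M\Pi^\perp\rangle.\tag{3.2}$$

*Step 2: Replace $C$ by $C'$.* Choose $E$ with $\|E\|\le1$ and $\langle E,C'\rangle=\|C'\|_*$, and let $G=(I-VU^TPUV^T)^{1/2}$. Both factors in

$$OV^T+DEG=\begin{pmatrix}I-D^2&D\end{pmatrix}\begin{pmatrix}PUV^T\\ EG\end{pmatrix}$$

have norm at most $1$. Pairing with $C$ gives $\|C\|_*\ge\langle OV^T,C\rangle+\langle EG,C'\rangle$. Moreover, $\|I-G\|_*\le\operatorname{tr}(I-G^2)=p$. Hence

$$-\langle OV^T,C\rangle\ge\|C'\|_*-\|C\|_*-\tfrac12p\gamma.\tag{3.3}$$

*Step 3: Bound the two remaining nuclear norms.* We claim that

$$\|M'\|_*+\|C'\|_*\ge\|P^\perp M\|_*+K\gamma.\tag{3.4}$$

Let $Q$ project onto the $K$ right singular vectors of $F$ that correspond to $P$. Then $\|C'\|_*=\frac\gamma2\|Q\Pi\|_*$ and $M'^TM'=A+B$, where

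$$A=\gamma^2TQT,\qquad B=M^TP^\perp M\preceq\gamma^2TQ^\perp T .$$

The function $B\mapsto\operatorname{tr}(A+B)^{1/2}-\operatorname{tr}B^{1/2}$ is nonincreasing on positive semidefinite matrices. Indeed, it is continuous, and at $B\succ0$ its gradient is $\frac12((A+B)^{-1/2}-B^{-1/2})\preceq0$. It follows that

$$\|M'\|_*-\|P^\perp M\|_*\ge\gamma\big(\operatorname{tr}T-\|Q^\perp T\|_*\big).$$

So it suffices to prove

$$\operatorname{tr}T-\|Q^\perp T\|_*+\tfrac12\|Q\Pi\|_*\ge\operatorname{tr}Q.$$

The two projections $Q,\Pi$ split simultaneously into orthogonal blocks of size one or two, and both have rank one in each block of size two. In a block of size one, equality holds. In a block of size two, let $c\in[0,1]$ be the cosine of the angle between the two ranges. The left side is then $\frac32-\frac12\sqrt{1+3c^2}+\frac c2$. This is at least $1$, because $1+3c^2\le(1+c)^2$. Thus (3.4) holds.

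Combining (3.2), (3.3) and (3.4) completes the proof. □

**Theorem 3.4.** *Let $N\ge3$ and $1\le k\le K\le\min_i n_i$. Let $\mathbf P$ be balanced for $\mathcal Y$ and of rank $K$, and put $\gamma_i=\sigma_K(F_i)$. Then*

$$\mu_K(\mathcal Y)\ \le\ \psi(\mathcal Y,\mathbf P)\ \le\ \mu_k(\mathcal Y)-\Big(K-\frac{N+3}2k\Big)\sum_{i=1}^N\gamma_i .$$

*Proof.* The first inequality is Lemma 2.2. For the second, fix a $k$-n-rank $\mathcal W$ in (2.2) and put $p_i=\|P_iU_i\|_F^2$. Apply Lemma 3.3 in each mode, and let $\mathcal X_i$ be the tensor with $(\mathcal X_i)_{<i>}=O_iV_i^T$. Then $\|\mathcal X_i\|_F^2\le k$ and $P_i\mathcal X_i=\mathcal X_i$. By Lemma 3.2,

$$\langle O_iV_i^T,\mathcal Y_{<i>}\Pi_i^\perp\rangle=\langle\mathcal X_i,\mathcal Y-\mathbf P\mathcal Y\rangle=\sum_{j\ne i}\langle\mathcal X_i,\mathcal Z_j\rangle\le\sum_{j\ne i}\frac{\gamma_j}2\|P_j^\perp(\mathcal X_i)_{<j>}\|_* .$$

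For $j\ne i$, (2.3) gives

$$\|P_j^\perp(\mathcal X_i)_{<j>}\|_*\le\|P_j^\perp U_j\|_F\|\mathcal X_i\|_F\le\sqrt{(k-p_j)k}\le k-\frac{p_j}2 .$$

Summing over the modes, we obtain

$$\sum_i\Delta(\mathcal Y_{<i>};U_i,V_i)\ge\psi(\mathcal Y,\mathbf P)+\sum_j\gamma_j\Big[K-2k-\frac{p_j}2-\frac{N-1}2\Big(k-\frac{p_j}2\Big)\Big].$$

The bracket equals $K-\frac{N+3}2k+\frac{N-3}4p_j$, whose last term is nonnegative. □

**Corollary 3.5.** *Let $N\ge3$ and $K\le\min_i n_i$. If $\mathscr A$ recovers rank $K$, then it has the core NSP of order $K$. If it has the core NSP of order $K$, then it recovers every rank $k<2K/(N+3)$.*

*Proof.* It remains only to check strictness in the second assertion. If all $\gamma_i$ vanish, then $\mathcal Y=\mathbf P\mathcal Y$ and $\psi=-f(\mathcal Y)<0$. Hence $\psi\ge0$ forces $\sum_i\gamma_i>0$, and so $\mu_k(\mathcal Y)>0$. □

### 3.2 Computation

We do not need to minimize (3.1), because nearly balanced projections suffice.

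**Theorem 3.6.** *For every fixed $N\ge3$, there is a checkable null space test with loss at most $(N+3)/2$.*

*Proof.* Let $K=\lfloor(N+3)k/2\rfloor+1$. We may reject if $K>\min_i n_i$. Otherwise put

$$\tau^2=\sum_i\sum_{l>K}\sigma_l(\mathcal Y_{<i>})^2,\qquad\delta=\frac{\tau}{4N(N+8)n^{3/2}} .$$

If $\tau=0$, then $\mathcal Y$ is $K$-n-rank and $\mu_K(\mathcal Y)<0$, so we reject. Assume that $\tau>0$.

*Step 1: The test.* Start with the projections onto $K$ leading left singular vectors of the unfoldings. Since $\|\mathcal Y-\mathbf P\mathcal Y\|_F^2\le\sum_i\|P_i^\perp\mathcal Y\|_F^2$, the initial value of $L$ is at most $4\tau^2$.

Whenever replacing some $P_i$ by the leading rank-$K$ projection of $F_i$ lowers $L$ by more than $\delta^2$, make the replacement. This stops after at most $4\tau^2/\delta^2=O(n^3)$ steps. Accept if the final projections satisfy $\psi(\mathcal Y,\mathbf P)\ge-\tau/(8\sqrt n)$.

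Both required properties of the test follow from Lemma 2.2 and the estimate

$$\mu_k(\mathcal Y)\ge\psi(\mathcal Y,\mathbf P)+\frac{\tau}{4\sqrt n}.\tag{3.5}$$

*Step 2: Proof of (3.5).* Fix a mode and drop its index, writing $M$ for the unfolding of $\mathcal Y$. Take an SVD $PF=\sum_{l\le K}\sigma_lu_lv_l^T$, and set $\gamma=\sigma_K$ and $Q=\sum_{l\le K}v_lv_l^T$. By the stopping rule,

$$\|FQ'\|_F^2\le\|PF\|_F^2+\delta^2\quad\text{for every projection $Q'$ of rank $K$.}$$

The choice $Q'=Q$ gives $\|P^\perp FQ\|_F\le\delta$. For a unit vector $w$ with $Qw=0$, the choice $Q'=Q-v_Kv_K^T+ww^T$ gives $\|Fw\|^2\le\gamma^2+\delta^2$.

Let $\hat F$ be the sum of $PF$ and the matrix obtained from $P^\perp FQ^\perp$ by lowering all singular values above $\gamma$ to $\gamma$. Then $\|F-\hat F\|\le2\delta$, $P$ is a leading rank-$K$ projection of $\hat F$, and $\sigma_K(\hat F)=\gamma$. In particular, $\|P^\perp F\|\le\gamma+2\delta$.

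Apply Lemma 3.3 to $\hat M=\hat F(I-\Pi/2)$. We have $P\hat M=PM$ and $\|\hat M-M\|_*\le2n\delta$. So the conclusion of the lemma holds for $M$ with an error of at most $8n\delta$. Also, Lemma 3.2 now gives $\|(\mathcal Z_j)_{<j>}\|\le\gamma_j/2+\delta$. Since $K-(N+3)k/2\ge1/2$, the proof of Theorem 3.4 yields

$$\mu_k(\mathcal Y)\ge\psi(\mathcal Y,\mathbf P)+\frac12\sum_i\gamma_i-N(N+7)n\delta .$$

Finally, $\tau\le\sum_i\|P_i^\perp\mathcal Y\|_F\le\sqrt n\,(\sum_i\gamma_i+2N\delta)$. Substituting this and the value of $\delta$ proves (3.5).

*Step 3: Precision.* For rational input, the case $\tau=0$ is detected by computing ranks, and a nonzero $\tau$ is at least $2^{-\mathrm{poly}}$ in the input length. The argument is unchanged if we also allow replacements that lower $L$ by at least $\delta^2/2$. The final comparison tolerates an error of $\tau/(16\sqrt n)$. Hence polynomially many digits suffice throughout. □

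## 4 A Lower Bound on the Loss

We use the following hypothesis of Raghavendra and Steurer [10]; see also [11].

**Small-Set Expansion Hypothesis.** For every $\eta>0$ there is $\rho>0$ for which the following problem is NP-hard. The input is a regular graph on $\nu$ vertices with symmetric stochastic adjacency matrix $A$, and $s=\rho\nu$. One must distinguish between two cases.

- **Yes:** some set $S$ of $s$ vertices has $1_S^TA1_S\ge(1-\eta)s$.
- **No:** every set $S$ of $s$ vertices has $1_S^TA1_S\le\eta s$.

We may assume that $\nu$ is large. Averaging over $S$ shows that the No case forces $(s-1)/(\nu-1)\le\eta$. So we may also assume that $s\le2\eta\nu$.

We encode the graph in a tensor for which arbitrary subspaces behave essentially like vertex sets. Let $\ell$ be the largest prime not exceeding $s$. Then $\ell\ge(1-\eta)s$ for large $\nu$. Put

$$\Gamma=\mathbb F_\ell^8,\qquad q=\ell^8,\qquad m=\nu q .$$

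Two classical objects in $\Gamma$ are needed.

First, identify $\Gamma$ additively with $\mathbb F_{\ell^4}^2$. The parabola $\{(\theta,\theta^2)\}$ is a Sidon set, that is, a nonzero difference of two of its points determines both points. It has $\ell^4\ge\nu^2\ell$ points. Choose distinct points $g(u,w,t)$ on it, indexed by vertices $u,w$ and by $t\in\mathbb F_\ell$.

Second, let $h(t)=(t,t^2,\dots,t^8)$, and let $(H\zeta)(x)=\ell^{-1}\sum_t\zeta(x+h(t))$ for functions $\zeta$ on $\Gamma$. By Weil's bound [17], a nontrivial additive character sum of a nonconstant polynomial of degree at most $8<\ell$ has modulus at most $7\sqrt\ell$. Thus $H$ differs from averaging over $\Gamma$ by at most $7/\sqrt\ell$ in operator norm.

Define

$$\mathcal Z=\sum_{u,w}\ \sum_{t\in\mathbb F_\ell}\ \sum_{x\in\Gamma}\sqrt{\frac{A_{uw}}\ell}\ \ e_{(u,x)}\otimes e_{(w,\,x+h(t))}\otimes e_{(x-g(u,w,t),\,t)}^{\otimes(N-2)} .$$

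Pad every mode with zeros to dimension $n=N(m+1)$, and call one of the unused indices $0$.

Any two of the first three indices of a term determine $(u,w,t,x)$. So the rows of each unfolding have disjoint supports, and their norms are the singular values. In particular, $\mathcal Z_{<1>}$ and $\mathcal Z_{<2>}$ have $m$ nonzero singular values, all equal to $1$.

**Lemma 4.1.** *In the No case, let $\nu$ be large and $K\le Nsq$. If $\|\mathcal X\|_F^2\le K$ and both $\mathcal X_{<1>}$ and $\mathcal X_{<2>}$ have rank at most $K$, then*

$$|\langle\mathcal X,\mathcal Z\rangle|\le\beta sq,\qquad\beta:=4N^{3/2}\sqrt\eta .$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to show that $\|R_1R_2\mathcal Z\|_F^2\le16N^2\eta sq$ for projections $R_1,R_2$ of rank at most $K$ in the first two modes. Expanding slice by slice gives

$$\|R_1R_2\mathcal Z\|_F^2=\frac1\ell\sum_{\alpha,t}\ \sum_{u,w,u',w'}\sqrt{A_{uw}A_{u'w'}}\ R_1[(u,x),(u',x')]\ R_2[(w,x+h(t)),(w',x'+h(t))],$$

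where $\alpha\in\Gamma$, $x=\alpha+g(u,w,t)$ and $x'=\alpha+g(u',w',t)$.

Consider the terms with $(u,w)\ne(u',w')$. The difference $x-x'$ determines $u,w,u',w',t$. So each entry of $R_1$, and each entry of $R_2$, occurs in at most one such term. These terms contribute at most $\|R_1\|_F\|R_2\|_F/\ell\le K/\ell$.

The remaining terms sum to $\xi^T(A\otimes H)\zeta$, where $\xi,\zeta$ are the diagonals of $R_1,R_2$ on the indices $(u,x)$. Their entries lie in $[0,1]$ and sum to at most $K$. Let $\bar\xi,\bar\zeta$ be their averages over $\Gamma$. Then

$$\xi^T(A\otimes H)\zeta\le q\,\bar\xi^TA\bar\zeta+7K/\sqrt\ell .$$

The vectors $\bar\xi,\bar\zeta$ have entries in $[0,1]$ and sums at most $Ns$. Under these constraints, the bilinear form is maximized at indicators of sets of size at most $Ns$. Cut each set into at most $3N$ pieces of size at most $s/2$. Any two pieces lie in a common set of size $s$, so $\bar\xi^TA\bar\zeta\le9N^2\eta s$.

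The total is at most $(9N^2\eta+8N/\sqrt\ell)sq$, which suffices for large $\nu$. □

**Theorem 4.2.** *Assume the Small-Set Expansion Hypothesis. Fix $N\ge3$ and $1\le c<(N+2)/2$. Given $k$ and a rational map $\mathscr A$ on $\mathbb R^{n\times\cdots\times n}$ with a one-dimensional null space and $n>ck$, it is NP-hard to distinguish between the following cases:*

*(a) $\mathscr A$ does not recover rank $k$;*

*(b) $\mathscr A$ recovers rank $K=\lfloor ck\rfloor+1$.*

*Consequently, unless P = NP, no checkable null space test has loss at most $c$.*

*Proof.* Let $\epsilon=(N+2)/2-c$. Choose $\eta<1/(N+2)$ so small that $N\eta\le\epsilon/2$ and $(N+2)\beta\le\epsilon/4$. Set

$$k=sq+1,\qquad Na=2m-(N+2-\epsilon)sq,\qquad\mathcal Y=a\,e_0^{\otimes N}+\mathcal Z .$$

Then $a>0$, and $K\le Nsq\le n$ for large $\nu$.

*Step 1: The Yes case.* Let $P_1=P_2$ project onto the coordinates $\{0\}\cup(S\times\Gamma)$. For $i\ge3$, let $P_i$ be a coordinate projection of rank $k$ that keeps $0$ and all $\ell q\le sq$ indices used by $\mathcal Z$.

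In the first two modes, row $(u,x)$ of $\mathbf P\mathcal Z$ with $u\in S$ has norm $\sqrt{d_u}\ge d_u$, where $d_u=\sum_{w\in S}A_{uw}$. In each other mode, $\mathbf P\mathcal Z$ has $\ell q$ rows of norm $(1_S^TA1_S/\ell)^{1/2}$. Therefore $\|(\mathbf P\mathcal Y)_{<i>}\|_*\ge a+(1-\eta)sq$ for every $i$. By Lemma 2.2,

$$\mu_k(\mathcal Y)\le2(m-sq)-Na-N(1-\eta)sq=(N\eta-\epsilon)sq\le-\frac{\epsilon sq}2 .$$

*Step 2: The No case.* Fix a $K$-n-rank $\mathcal W$ in (2.2). By (2.3), Lemma 4.1 applies to every tensor whose $i$th unfolding is $OV_i^T$ with $\|O\|\le1$. Thus $\|\mathcal Z_{<i>}V_i\|_*\le\beta sq$ for all $i$, and

$$\operatorname{tr}(U_i^T\mathcal Y_{<i>}V_i)\le a+\beta sq .$$

Deleting row $0$ cannot increase a singular value. So for $i=1,2$,

$$\|U_i^\perp\mathcal Y_{<i>}V_i^\perp\|_*\ge t_K(\mathcal Y_{<i>}V_i^\perp)\ge t_K(\mathcal Z_{<i>}V_i^\perp)\ge m-K-\beta sq .$$

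For $i\ge3$, we bound this term below by zero. For large $\nu$ it follows that

$$\mu_K(\mathcal Y)\ge2m-2K-Na-(N+2)\beta sq\ge\frac34\epsilon sq-2c-2\ge\frac{\epsilon sq}2 .$$

*Step 3: The map.* Round $\mathcal Y$ to a rational tensor $\mathcal Y'$ with $f(\mathcal Y-\mathcal Y')\le1$. This preserves the signs of both margins. Let $\mathscr A$ be the projection onto the orthogonal complement of $\mathcal Y'$. Then Yes instances give (a), and No instances give (b). The construction takes polynomial time, since $N$ is fixed and $n=O(\nu^9)$.

A test with loss at most $c$ must accept $(\mathcal Y',k)$ in case (b). In case (a) it must reject some nonzero multiple of $\mathcal Y'$. To turn this into a decision procedure, we read Definition 2.1 with the usual convention for null space properties: a test is a condition on the line spanned by $\mathcal Y$, so its verdict is unchanged by nonzero scaling. Condition (1.1) has this property, and so does the test of Theorem 3.6 once its input is normalized to have first nonzero entry $1$. Such a test rejects $(\mathcal Y',k)$ in case (a). □

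**Remark.** The scaling convention just stated is part of the meaning of "null space test" in both lower bounds. The hardness of distinguishing (a) from (b) does not use it. That statement applies to any condition on $\mathscr A$, of whatever form, that can be decided in polynomial time when the null space is a line.

## 5 Necessary and Sufficient Conditions

To exclude lossless tests, the expansion hypothesis is not needed. We reduce from the tensor spectral norm. Its hardness through the Motzkin–Straus theorem is known; see Hillar and Lim [4], who build on an argument of Nesterov.

**Theorem 5.1.** *Fix $N\ge3$. Unless P = NP, one cannot decide in polynomial time whether a rational map with a one-dimensional null space recovers rank $2$. In particular, no checkable null space test is then lossless.*

*Proof. Step 1: The tensor.* Take a graph with edge set $\mathsf E\ne\emptyset$ and clique number $\omega$. Let $d$ be the larger of its numbers of vertices and edges. In $(\mathbb R^d)^{\otimes N}$, define the unit tensor

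$$\mathcal G=(2|\mathsf E|)^{-1/2}\sum_{b=\{u,w\}\in\mathsf E}(e_u\otimes e_w+e_w\otimes e_u)\otimes e_b\otimes e_1^{\otimes(N-3)} .$$

Let $\sigma$ be the maximum of $\langle\mathcal G,x_1\otimes\cdots\otimes x_N\rangle$ over unit vectors. With $z_u=(x_u^2+y_u^2)/2$, we have $(x_uy_w+x_wy_u)^2\le4z_uz_w$, with equality when $x=y$. By [6], the maximum of $\sum_{\{u,w\}\in\mathsf E}z_uz_w$ on the simplex is $(1-1/\omega)/2$. Hence $\sigma^2=(1-1/\omega)/|\mathsf E|$.

Put $\epsilon=d^{-3}$ and $q=\epsilon^{-4}$. For large $d$, knowing $\sigma$ to within $O(\epsilon)$ determines $\omega$. All implied constants below depend only on $N$.

Let $R_i=(I-\epsilon^2\mathcal G_{<i>}\mathcal G_{<i>}^T)^{1/2}$. Add to every mode a new index $0$ and new indices $(i,l,x)$, for $i\le N$, $l\le d$ and $x\le q$. Let $\mathcal B_i$ be $q^{-1/2}$ times the sum, over $l$ and $x$, of the product tensors with factor $R_ie_l$ in mode $i$ and factor $e_{(i,l,x)}$ in every other mode. Put $\mathcal Z=\epsilon\mathcal G+\sum_i\mathcal B_i$.

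The $d$ original rows of $\mathcal Z_{<i>}$ are orthonormal. Since $N\ge3$, its $(N-1)dq$ other nonzero rows are orthogonal to them and to each other. Their norms lie in $[\epsilon^2/2,\epsilon^2]$. For $\theta\in[0,1]$, set

$$Na=f(\mathcal Z)-N-N\epsilon\theta,\qquad\mathcal Y=a\,e_0^{\otimes N}+\mathcal Z .$$

Then $a\ge\epsilon^{-2}$. We claim that

$$N\epsilon(\theta-\sigma)-O(\epsilon^2)\le\mu_2(\mathcal Y)\le N\epsilon(\theta-\sigma).\tag{5.1}$$

The upper bound is Lemma 2.2, with $P_i$ projecting onto the span of $e_0$ and a maximizing $x_i$. For the lower bound, it suffices to consider a $2$-n-rank $\mathcal W$ for which the sum in (2.2) is at most $N$.

*Step 2: One direction is spent on $e_0$.* Let $\mathcal E_i$ be the tensor with $i$th unfolding $U_iV_i^T$, and let $c_i\le1$ be its entry at $(0,\dots,0)$. We have

$$\Delta(\mathcal Y_{<i>};U_i,V_i)\ge t_4(\mathcal Y_{<i>})-ac_i-2\ge\|\mathcal Z_{<i>}\|_*-5-ac_i .$$

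Summing gives $a\sum_i(1-c_i)\le5N$. So $\|U_i^Te_0\|\ge c_i\ge1-O(\epsilon^2)$.

Let $\bar U_i$ be $U_i$ with row $0$ deleted. Then $\|\bar U_i\|_F^2\le1+O(\epsilon^2)$, and $\bar U_i$ is within $O(\epsilon)$ of a matrix of rank at most one. By (2.3), the restriction of $\mathcal E_i$ to nonzero indices is within $O(\epsilon)$ of a product tensor. Its squared norm is at most $2-c_i^2\le1+O(\epsilon^2)$. Hence $\langle\mathcal E_i,\mathcal G\rangle\le\sigma+O(\epsilon)$.

Each $\mathcal B_j$ has an unfolding of operator norm at most $\epsilon^2$. Its inner product with a $2$-n-rank tensor of bounded norm is therefore $O(\epsilon^2)$. Using (2.3) again, we get

$$\operatorname{tr}(U_i^T\mathcal Z_{<i>}V_i)\le\epsilon\sigma+O(\epsilon^2),\qquad\|\mathcal Z_{<i>}V_i\|_F=O(\epsilon).\tag{5.2}$$

*Step 3: The remaining terms.* Fix a mode, and write $Z=\mathcal Z_{<i>}$, $U=U_i$ and $V=V_i$. Normalize the nonzero rows of $Z$ to obtain $O=O_1+O_2$, where $O_1$ holds the $d$ original rows. Then

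$$\|O\|=1,\qquad\langle O,Z\rangle=\|Z\|_*,\qquad\|Z-O_1\|\le\epsilon^2,\qquad\|O_1V\|_F=O(\epsilon).$$

The matrix $O-U^\perp OV^\perp=UU^TO+U^\perp OVV^T$ has nuclear norm at most $4$. Since $O_1O_2^T=0$ and $O_1^TO_2=0$, its inner product with $O_1$ is at most

$$\|U^TO_1\|_F^2+\|O_1V\|_F^2+\|U^TO_2\|_F\|O_1V\|_F\le\|\bar U_i\|_F^2+2\|O_1V\|_F^2\le1+O(\epsilon^2).$$

Therefore

$$\|U^\perp ZV^\perp\|_*\ge\langle U^\perp OV^\perp,Z\rangle\ge\|Z\|_*-1-O(\epsilon^2).\tag{5.3}$$

For unit vectors $x,y$, the Cauchy–Schwarz inequality gives $\|U^\perp x\|\|V^\perp y\|+\|U^Tx\|\|V^Ty\|\le1$. So adding $a\,e_0^{\otimes N}$ lowers $\Delta$ by at most $a$. Together with (5.2) and (5.3), this gives

$$\Delta(\mathcal Y_{<i>};U_i,V_i)\ge\|\mathcal Z_{<i>}\|_*-a-1-\epsilon\sigma-O(\epsilon^2).$$

Summing over $i$ proves (5.1).

Round $\mathcal Y$ with error at most $\epsilon^2$ in the norm $f$, and take the map whose null space it spans. By (5.1), deciding recovery of rank $2$ for $\theta=0,\epsilon,2\epsilon,\dots,1$ locates $\sigma$ to within $O(\epsilon)$. This computes the clique number. □

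## 6 Relationship with NSP and s-n-Goodness

Condition (1.1) implies $\mu_k>0$ by (2.1). So one may add it to the test of Theorem 3.6 as an alternative ground for acceptance. The resulting test covers every map that satisfies (1.1), and hence every $k$-n-good map. The following example illustrates that the core NSP covers further maps.

**Example 6.1.** Let all dimensions equal $m+1$, and let $Null(\mathscr A)$ be spanned by

$$\mathcal Y=a\,e_0^{\otimes N}+\sum_{x=1}^me_x\otimes e_x\otimes e_1^{\otimes(N-2)},\qquad Na=2m-\sqrt m .$$

For large $m$, the left side of (1.1) at order $2$ is $-4-(N-3)\sqrt m<0$. Thus neither (1.1) nor $2$-n-goodness holds.

Now fix $K$, and take a $K$-n-rank $\mathcal W$ in (2.2). In the first two modes, (2.1) gives $\Delta\ge m-a-2K$. For $i\ge3$, project the first mode of $\mathcal Y-ae_0^{\otimes N}$ onto $\operatorname{range}U_1$. The result has an $i$th unfolding of rank at most one and Frobenius norm at most $\sqrt K$. So $\Delta\ge-a-\sqrt K$ by (2.3). Hence

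$$\mu_K(\mathcal Y)\ge\sqrt m-4K-(N-2)\sqrt K>0$$

for large $m$. By Corollary 3.5, the core NSP of order $K$ holds. It therefore certifies any prescribed rank once $m$ is large enough.

## 7 Conclusions

We examined how far the sufficient conditions of Zhang and Huang can be moved toward necessary ones while remaining checkable on each null vector. For fixed $N\ge3$, the gap cannot be closed unless P = NP. For ranks up to the smallest dimension, the core NSP reduces it to a factor $(N+3)/2$ in the rank. Under the Small-Set Expansion Hypothesis and P ≠ NP, no checkable test achieves a factor below $(N+2)/2$. We have not determined where the best factor lies in this interval of length $1/2$, nor whether the lower bound $(N+2)/2$ follows from P ≠ NP alone.
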